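# THE NUMBER OF MULTIPLIERS IN SECOND-ORDER OPTIMALITY CONDITIONS UNDER RESTRICTIONS ON RANK AND DIMENSION

Claude

*Autonomous unpublished manuscript*

The second-order conditions of nonlinear programming allow the multiplier vector to vary with the critical direction. We estimate how many multiplier vectors are needed at a point satisfying the Mangasarian-Fromovitz constraint qualification and the second-order sufficient condition. Suppose there are $m$ active inequalities, their gradients have rank at most $r$, and the Lagrangian Hessians on the critical cone span a space of dimension at most $h$, where $h\ge3$. For $\kappa=\min\{r,\lfloor (r+h)/2\rfloor-1\}$ and $m\ge4\kappa$, the worst case lies between $(m/4\kappa)^\kappa$ and $(60m/\kappa)^\kappa$. In particular, a critical cone that is only a plane can require exponentially many multipliers. For $l_1$ penalty problems with $m$ terms in a fixed number $n\ge3$ of variables, the exact order is $m^{n-1}$.

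**1. Introduction.** Consider the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le0\ \text{ for } i=1,\dots,m,$$

where the functions are of class $\mathscr C^2$ on $\mathbf R^n$. We examine the point $x=0$ and suppose that all constraints are active there. The multiplier set, the critical cone and the Hessian forms are

$$Y=\Big\{y\in\mathbf R^m_+\ \Big|\ \nabla f_0(0)+\sum_{i=1}^m y_i\nabla f_i(0)=0\Big\},\qquad \Xi=\{\xi\mid \nabla f_i(0)\cdot\xi\le0,\ i=0,\dots,m\},$$

$$H_y(\xi)=\xi\cdot\Big[\nabla^2f_0(0)+\sum_{i=1}^m y_i\nabla^2f_i(0)\Big]\xi .$$

The Mangasarian-Fromovitz constraint qualification requires that

$$y\in\mathbf R^m_+,\quad \sum_{i=1}^m y_i\nabla f_i(0)=0\quad\Longrightarrow\quad y=0.\tag{1.1}$$

Rockafellar [11] showed that under (1.1), when $Y\ne\emptyset$, the second-order epi-derivative of the essential objective relative to the vector $0$ equals $\max_{y\in Y}H_y$ on $\Xi$. From this he derived the necessary condition

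$$\forall\xi\in\Xi,\ \exists y\in Y\ \text{ with } H_y(\xi)\ge0\tag{1.2}$$

and the sufficient condition

$$Y\neq\emptyset\quad\text{and}\quad\forall\xi\in\Xi\setminus\{0\},\ \exists y\in Y\ \text{ with } H_y(\xi)>0.\tag{1.3}$$

In the proof of [11, Theorem 5.1] he passed to an exact penalty by noting that, through compactness, finitely many multipliers are enough for (1.3). Our question is how small that finite number can be made.

The possibility of using just one multiplier has been studied at length. Examples of Arutyunov [3] and Anitescu [2] rule it out in general. The positive results closest to our subject go back to a lemma of Yuan [14]; see Baccari and Trad [4]. Haeser's extension [8] of the lemma gives a single multiplier in (1.2) when $\Xi$ is a subspace and the forms $H_y$ span a space of dimension at most two. Song and Xia [12] allow dimension three, provided that the span contains a positive definite form and the forms have at least three variables.

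One might expect that a little beyond these hypotheses a few multipliers would still do. We show that with only three independent forms on a plane, the number required can be exponential in $m$ and $n$. More generally, we find the exact exponent of growth in $m$ for every rank of the gradients and every rank of the Hessians from three upward.

Section 2 gives an upper bound and a criterion for lower bounds. Section 3 contains the construction that makes them meet. In §4 we specialize to critical subspaces of dimensions two and three. In §5 only the number of variables is restricted. There we find the exact exponent for penalty problems, while for $(P)$ a gap remains.

**2. Two general estimates.** We begin with the quantities to be counted.

DEFINITION 2.1. Problem $(P)$ is *admissible* if (1.1) and (1.3) hold. In that case $\nu$ is the least size of a nonempty subset of $Y$ that can replace $Y$ in (1.3), and $\nu_0$ is the corresponding number for (1.2). The *gradient rank* is the dimension of the span of $\nabla f_1(0),\dots,\nabla f_m(0)$. The *Hessian rank* is the dimension of the space of quadratic forms spanned by the restrictions of the $H_y$, $y\in Y$, to $L=\operatorname{span}\Xi$.

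Clearly $\nu_0\le\nu$. Upper bounds will be proved for $\nu$ and lower bounds for $\nu_0$, so each applies to both. For integers $r\ge1$ and $h\ge3$ put

$$\kappa(r,h)=\min\Big\{r,\ \Big\lfloor\frac{r+h}2\Big\rfloor-1\Big\}.\tag{2.1}$$

We use McMullen's upper bound theorem [10] in the following weak form: a polytope of dimension $d$ with at most $m$ facets has at most $2^{d+1}\binom m{\lfloor d/2\rfloor}$ faces [9, §5.5].

PROPOSITION 2.2. *Let $\kappa=\kappa(r,h)$ and $m\ge4\kappa$. Every admissible problem with at most $m$ constraints, gradient rank at most $r$ and Hessian rank at most $h$ has $\nu\le(60m/\kappa)^\kappa$.*

PROOF. Write $a_i=\nabla f_i(0)$. If $a_0=0$, then $Y=\{0\}$ by (1.1), so assume $a_0\ne0$.

By (1.1) the set $Y$ is a polytope, and its vertices suffice in (1.3). Each vertex is supported on a basis chosen from $a_1,\dots,a_m$ and is determined by that basis. If $\kappa=r$, it follows that $\nu\le\binom m\kappa\le(3m/\kappa)^\kappa$. We may therefore suppose that $\kappa$ is the second number in (2.1), so that $r+h\le2\kappa+3$.

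Consider the cone

$$\hat Y=\Big\{(y_0,y)\in\mathbf R\times\mathbf R^m_+\ \Big|\ \sum_{i=0}^m y_ia_i=0\Big\}.$$

An element with $y_0=0$ is zero by (1.1). There is no element with $y_0<0$, since for $y'\in Y$ condition (1.1) applied to $y+|y_0|y'$ would give $y'=0$ and hence $a_0=0$. Thus $\hat Y$ is generated by $\{1\}\times Y$.

Let $C$ be the polyhedral cone generated by the forms $H_y|_L$, and let $V$ be its span. By projecting the forms $\nabla^2f_i(0)|_L$ linearly onto $V$, we get elements $b_i\in V$ such that $C$ is the image of $\hat Y$ under $(y_0,y)\mapsto\sum_{i=0}^m y_ib_i$. By the Farkas lemma, the polar cone $C^\circ$ is the projection on $V^*$ of

$$K=\{(v,z)\in V^*\times\operatorname{span}\{a_i\}\mid \langle v,b_0\rangle+a_0\cdot z=0,\ \ \langle v,b_i\rangle+a_i\cdot z\le0\ \text{ for } i\ge1\}.$$

The equation here is nontrivial, so $\dim K\le r+h-1\le2\kappa+2$. Modulo its lineality space, $K$ is zero or the cone over a polytope of dimension at most $2\kappa+1$ with at most $m$ facets. Its number of faces is therefore at most

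$$1+2^{2\kappa+2}\binom m\kappa\le1+4(12m/\kappa)^\kappa .$$

Distinct facets of $C^\circ$ have distinct faces of $K$ as their preimages. Moreover $C^\circ$ is described by one inequality for each facet and at most $2h\le4\kappa+4$ inequalities defining its span. The normals to these inequalities generate $C$, and their number is at most

$$4(12m/\kappa)^\kappa+4\kappa+5\le(60m/\kappa)^\kappa .$$

Every nonzero generator is a positive multiple of some $H_y|_L$. If an element of $C$ is positive at $\xi$, so is one of the generators. This proves the bound. ■

Lower bounds will come from pairs of directions that no single multiplier can serve. For a polynomial $g$ of degree at most two on $\mathbf R^j$, let $\hat g$ denote the quadratic form on $\mathbf R\times\mathbf R^j$ with $\hat g(1,u)=g(u)$.

PROPOSITION 2.3. *Consider a system*

$$\gamma_i\cdot z+g_i(u)\le0\quad\text{for } i=1,\dots,m,\tag{2.2}$$

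*where $z\in\mathbf R^d$, $u\in\mathbf R^j$, and the $g_i$ are polynomials of degree at most two. Let $A\subset\mathbf Z^j$ be finite. Assume the following.*

(a) *The homogenized system $\gamma_i\cdot z+\hat g_i(u_0,u)\le0$ has only the solution $(z,u_0,u)=0$.*

(b) *Whenever $u,u'\in A$ differ by at least $2$ in some coordinate, the averaged system $\gamma_i\cdot z+\frac12[g_i(u)+g_i(u')]\le0$ has a solution $z$.*

*Then for small $\eta>0$ the problem*

$$\text{minimize }\tau\quad\text{subject to }\ \gamma_i\cdot z+\hat g_i(u_0,u)-\eta u_0^2-\tau\le0\ \text{ for } i=1,\dots,m\tag{2.3}$$

*is admissible. It has $d+j+2$ variables and gradient rank $d+1$, its critical cone is a subspace of dimension $j+1$, and $\nu_0\ge2^{-j}|A|$.*

PROOF. Condition (1.1) holds because of the term $-\tau$. By (a), the inequalities $\gamma_i\cdot z\le0$ force $z=0$. Hence $\Xi$ is the subspace where $\tau=0$ and $z=0$, the vectors $(\gamma_i,-1)$ span $\mathbf R^{d+1}$, and by Gordan's theorem the set

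$$Y=\Big\{y\ge0\ \Big|\ \sum y_i=1,\ \sum y_i\gamma_i=0\Big\}$$

is nonempty. On $\Xi$ we have $\frac12H_y=\sum y_i\hat g_i-\eta u_0^2$.

For fixed $(u_0,u)\ne0$ the system in (a) has no solution $z$. The Farkas lemma then gives $\max_{y\in Y}\sum y_i\hat g_i(u_0,u)>0$. This continuous function has a positive minimum on the unit sphere, and (1.3) holds for any smaller $\eta$.

For a pair $u,u'$ as in (b) and any $y\in Y$, multiply the averaged inequalities by the $y_i$ and add. The result is

$$H_y(1,u)+H_y(1,u')\le-4\eta<0.$$

Thus the points $u\in A$ with $H_y(1,u)\ge0$ take at most two values in each coordinate, and there are at most $2^j$ of them. At least $2^{-j}|A|$ multipliers are needed to cover $A$. ■

**3. A folding lemma and the main theorem.** To use Proposition 2.3 we need a polytope with few facets whose projection on a plane is inscribed in a parabola and has many vertices.

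LEMMA 3.1. *For integers $p\ge3$ and $l\ge1$ there is a polytope $P_l\subset\mathbf R^{2l}$, defined by at most $l(2p-2)$ linear inequalities, whose projection $D_l$ on the first two coordinates satisfies*

$$\{(b,b^2)\mid b=0,1,\dots,p^l\}\ \subset\ D_l\ \subset\ \{(s,q)\mid q\ge s^2\}.\tag{3.1}$$

PROOF. Let $P_1$ be the convex hull of the points $(b,b^2)$, $b=0,\dots,p$. It has $p+1\le2p-2$ edges.

For the inductive step let $\pi(a)\in\{0,1\}$ be the parity of the integer $a$, and put

$$T=\operatorname{conv}\{v_0,\dots,v_p\},\qquad v_a=(a,\pi(a),a^2).$$

The points $v_0,\dots,v_3$ are affinely independent. So $T$ is three-dimensional, and by Euler's formula it has at most $2(p+1)-4=2p-2$ facets. We claim that

$$(\alpha,\beta,\omega)\in T\quad\Longrightarrow\quad\omega-\alpha^2\ge\beta-\beta^2.\tag{3.2}$$

Indeed, write the point as a convex combination $\sum\lambda_av_a$. Since $\pi(a)^2=\pi(a)$, we have

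$$\omega-\alpha^2=\tfrac12\sum_{a,a'}\lambda_a\lambda_{a'}(a-a')^2\ \ge\ \tfrac12\sum_{a,a'}\lambda_a\lambda_{a'}(\pi(a)-\pi(a'))^2=\beta-\beta^2 .$$

Given $P_{l-1}$, set $M=p^{l-1}$ and let $P_l$ consist of all $(s,q,\sigma,\theta,\zeta)$ such that

$$(\sigma,\theta,\zeta)\in P_{l-1}\quad\text{and}\quad\Big(\frac sM,\ \frac\sigma M,\ \frac{q-\theta+M\sigma}{M^2}\Big)\in T.\tag{3.3}$$

This set is bounded and requires at most $2p-2$ additional inequalities. By (3.2) its points satisfy $q-s^2\ge\theta-\sigma^2\ge0$, which is the second inclusion in (3.1).

For the first inclusion, write an integer $s\in[0,pM]$ as $aM+b$ with integers $0\le a<p$ and $0\le b\le M$. Take $\sigma=b$ if $a$ is even and $\sigma=M-b$ if $a$ is odd. Put $q=s^2$, $\theta=\sigma^2$ and $t=b/M$. The first requirement in (3.3) holds for some $\zeta$ by induction. The triple in the second is

$$\big(a+t,\ \sigma/M,\ (a+t)^2+t(1-t)\big)=(1-t)v_a+tv_{a+1}\in T.\qquad■$$

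One elementary fact will be used repeatedly. Suppose a convex set $D$ contains $(c,c^2)$ for every integer $c$ from $b$ to $b'$, where $b,b'$ are integers with $b'-b\ge2$. Then

$$\Big(\frac{b+b'}2,\ \frac{b^2+b'^2}2-1\Big)\in D.\tag{3.4}$$

The reason is that replacing $b,b'$ by $b+1,b'-1$ preserves their mean and lowers the mean of their squares by $b'-b-1\ge1$.

THEOREM 3.2. *Let $r\ge1$, $h\ge3$, $\kappa=\kappa(r,h)$ and $m\ge4\kappa$. Among admissible problems with at most $m$ constraints, gradient rank at most $r$ and Hessian rank at most $h$, one has*

$$\Big(\frac m{4\kappa}\Big)^\kappa\ \le\ \max\nu_0\ \le\ \max\nu\ \le\ \Big(\frac{60\,m}\kappa\Big)^\kappa .\tag{3.5}$$

*The lower bound holds for a problem in $2\kappa+1$ variables with a linear objective and quadratic constraints, whose critical cone is a subspace of dimension $1+\min\{\kappa,h-2\}$.*

PROOF. The upper bound is Proposition 2.2. For the lower bound put

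$$j=\min\{\kappa,h-2\},\qquad p=\lfloor m/2\kappa\rfloor+1\ge3,$$

and choose positive integers $l_1,\dots,l_j$ with sum $\kappa$. The polytope $P=P_{l_1}\times\dots\times P_{l_j}\subset\mathbf R^{2\kappa}$ is defined by at most $\kappa(2p-2)\le m$ inequalities.

Let $(s_k,q_k)$ be the first two coordinates of the $k$th factor. As coordinates on $\mathbf R^{2\kappa}$ take $s=(s_1,\dots,s_j)$, $q=q_1+\dots+q_j$, and a vector $z$ consisting of $q_1,\dots,q_{j-1}$ and the remaining coordinates of the factors. Then $z$ has dimension $d=2\kappa-j-1$, and $q\ge|s|^2$ on $P$.

We apply Proposition 2.3 to the system

$$(u,\ |u|^2-1,\ z)\in P,\qquad\text{with}\quad A=\prod_{k=1}^j\{0,1,\dots,p^{l_k}\}.$$

This system has no solution, so its homogenization has none with $u_0\ne0$. With $u_0=0$ the homogenized system says that $(0,|u|^2,z)$ is a recession direction of $P$, and therefore is zero. This verifies (a).

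Let $u,u'\in A$ differ by at least $2$ in coordinate $k$. In the $k$th factor choose a point lying over the point given by (3.4). In every other factor $i$ choose a point over the midpoint of $(u_i,u_i^2)$ and $(u_i',u_i'^2)$. We obtain a point of $P$ with

$$s=\tfrac12(u+u'),\qquad q=\tfrac12(|u|^2+|u'|^2)-1.$$

This verifies (b).

In the resulting problem the forms $H_y$ lie in the span of $u_0^2$, $u_0u_1,\dots,u_0u_j$ and $|u|^2$. The Hessian rank is thus at most $j+2\le h$. The gradient rank is $2\kappa-j$. If $j=\kappa$ this equals $\kappa\le r$, and if $j=h-2$ it equals $2\kappa+2-h\le r$. Finally,

$$\nu_0\ge2^{-j}|A|\ge(p/2)^\kappa\ge(m/4\kappa)^\kappa.\qquad■$$

The constants in (3.5) are absolute, so the theorem also applies when the ranks grow with $m$. For fixed $r$ it describes the whole dependence of the exponent on the Hessian rank. At $h=2$ one multiplier suffices for (1.2) on a critical subspace [8]. At $h=3$ the exponent jumps to $\lceil r/2\rceil$. It then gains one unit for every two further Hessians until, at $h=r+2$, it reaches the value $r$ obtained by counting all vertices of $Y$.

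Lemma 3.1 has three antecedents. Ben-Tal and Nemirovski [5] approximate a disk by a lifted polyhedron, using reflections that repeatedly double the number of sides. Amenta and Ziegler [1] show by deformed products that a planar projection of a $d$-polytope with $m$ facets can have on the order of $m^{\lfloor d/2\rfloor}$ vertices. Yarotsky [13] uses the self-similarity of the interpolation error of $s^2$ under a zigzag map.

For our purpose doubling is too slow, since the dimension is fixed. A large number of vertices is also not enough, since a polygon with room around it can be enclosed in one with few sides. Inequality (3.2) allows a factor $p$ to be gained with two new variables while the polygon stays inscribed in the parabola.

The multipliers in Proposition 2.3 can also be viewed as aggregations of quadratic inequalities. These have been studied in connection with convex hulls in [6] and [7].

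**4. Specialization to small critical subspaces.** If $\Xi$ is a subspace of dimension $k$, it is the common kernel of the gradients. The gradient rank is then $n-k$, and the Hessian rank is at most $k(k+1)/2$. For $k\le1$ one has $\nu=1$. The next case is very different.

COROLLARY 4.1. (a) *Let $n\ge3$, $\kappa=\lfloor(n-1)/2\rfloor$ and $m\ge4\kappa$. Then (3.5) holds for the class of admissible problems with at most $n$ variables and $m$ constraints whose critical cone is a two-dimensional subspace.*

(b) *For every $l\ge1$ there is such a problem with $2l+1$ variables, at most $4l$ constraints and $\nu_0\ge(3^l+1)/2$.*

PROOF. Part (a) is Theorem 3.2 with $r=n-2$ and $h=3$. Part (b) is the construction in its proof with $j=1$ and $p=3$. ■

These bounds bear on the augmented Lagrangian representation in [11, §4]. For $y\in Y$ and $\rho>0$ the augmented Lagrangian is

$$L_\rho(x,y)=f_0(x)+\frac1{2\rho}\sum_{i=1}^m\Big[\max\{0,y_i+\rho f_i(x)\}^2-y_i^2\Big].$$

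When one such function fails to have a local minimum at the solution, it is natural to try the maximum of several.

COROLLARY 4.2. *Let $(P)$ be admissible with $\Xi$ a subspace. Then no maximum of fewer than $\nu_0$ functions $L_\rho(\cdot,y)$ with $y\in Y$ has a local minimum at $0$, whatever the penalty parameters. In the problems of Corollary 4.1(b), at least $(3^l+1)/2$ are needed.*

PROOF. There is a $\xi\in\Xi$ with $H_y(\xi)<0$ for all the chosen $y$. Since $\Xi$ is a subspace, $f_i(t\xi)=O(t^2)$ for $i\ge1$. Hence

$$L_\rho(t\xi,y)\le f_0(t\xi)+\sum y_if_i(t\xi)+\tfrac12\rho\sum f_i(t\xi)^2=f_0(0)+\tfrac12t^2H_y(\xi)+o(t^2).$$

For small $t>0$ this is less than $f_0(0)=L_\rho(0,y)$. ■

The examples so far yield the exponent $(n-1)/2$ in $n$ variables. To exceed it we let several quadratic constraints act on $u$ directly.

Note that membership of a number $t$ in a union of $p$ disjoint compact intervals can be expressed by $p$ quadratic inequalities. There is one for each gap, and one of the form $(t-\alpha)(t-\beta)\le0$ for the convex hull. After homogenization, the last one forces $t=0$ when $u_0=0$. Such memberships will always be written in this way.

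THEOREM 4.3. *Fix an even $n\ge6$. Among admissible problems with at most $n$ variables and $m$ constraints whose critical cone is a three-dimensional subspace, the largest values of $\nu_0$ and $\nu$ have exact order $m^{n/2}$ as $m\to\infty$.*

PROOF. The upper bound follows from Proposition 2.2, because $\kappa(n-3,6)=n/2$.

For the lower bound let $l=(n-4)/2$, $p\ge3$, $M=p^l$ and $\Lambda=3M$. Let $W$ be the union of the intervals $[\Lambda a,\Lambda a+M]$ for $a=1,\dots,2p$. Consider the following system in $z=(s,q,\zeta)$ and $u\in\mathbf R^2$:

$$z\in P_l,\qquad u_1\in W,\quad u_2\in W,\quad u_1+u_2\in W,\tag{4.1}$$

$$q+1\le(u_1-\Lambda a)^2\quad\text{for } a=1,\dots,2p,\tag{4.2}$$

$$q-2Ms+M^2\le(u_2-\Lambda a)^2\quad\text{for } a=1,\dots,2p.\tag{4.3}$$

It has at most $(n+6)p$ inequalities.

A solution would have $u_i=\Lambda a_i+t_i$ with $t_i\ge0$ and $t_1+t_2\le M$, by (4.1). But $q\ge s^2$, so (4.2) and (4.3) give $s<t_1$ and $M-s\le t_2$, a contradiction. With $u_0=0$, the homogenization of (4.1) gives $u=0$ and $z=0$. Thus assumption (a) of Proposition 2.3 holds.

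Let $A$ consist of the $p^{l+2}$ points

$$u=(\Lambda a_1+b,\ \Lambda a_2+M-b),\qquad a_1,a_2\in\{1,\dots,p\},\quad b\in\{1,\dots,M\}.$$

For such a $u$, any $z\in P_l$ over $(b,b^2)$ satisfies the system with the term $1$ deleted from (4.2). Given $u,u'\in A$ differing by at least $2$ in some coordinate, take the midpoint of two such vectors $z$. We must restore the deleted term in the averaged system.

*Case 1: $a_1\ne a_1'$.* Every averaged right side in (4.2) is at least $(\Lambda-M)^2/2=2M^2\ge q+1$, so the midpoint already works.

*Case 2: $a_2\ne a_2'$.* Every averaged right side in (4.3) is at least $2M^2$, so a point of $P_l$ over $(0,0)$ works.

*Case 3: $|b-b'|\ge2$.* By (3.4) we can lower $q$ by $1$ while keeping $s$ fixed.

This verifies (b). The resulting problem has $2l+4=n$ variables and $\nu_0\ge p^{n/2}/4$. Take $p=\lfloor m/(n+6)\rfloor$. ■

**5. Bounds in terms of the number of variables.** We now leave the dimension of the critical subspace free. The exponent can then reach about two thirds of $n$.

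THEOREM 5.1. *Fix $n\ge5$ and let $j=\lfloor(n-2)/3\rfloor$. Consider admissible problems with at most $n$ variables and $m$ constraints whose critical cone is a subspace. There is a constant $c_n$ such that for $m\ge7j$,*

$$\Big(\frac m{20j}\Big)^{2j}\ \le\ \max\nu_0\ \le\ \max\nu\ \le\ c_n\,m^{\,n-\sqrt{2n}+2}.$$

PROOF. For the upper bound we may assume $k=\dim\Xi\ge2$. Proposition 2.2 then applies for large $m$ with an exponent at most

$$\min\big\{n-k,\ \tfrac12n+\tfrac14k^2-1\big\}.$$

If $k\ge\sqrt{2n}-2$, the first number is at most $n-\sqrt{2n}+2$. Otherwise the second is less than $n-\sqrt{2n}$. Small values of $m$ are absorbed in $c_n$, since $Y$ has at most $2^m$ vertices.

For the lower bound let $p=\lfloor m/7j\rfloor$ and $\epsilon=1/(2p+1)$. Choose an integer $\Lambda>2j^2(p+1)^2/\epsilon$, and put

$$\chi(s)=\max_{b=0,\dots,p}\{(2b+1)s-b(b+1)\},\qquad\psi(t)=t-2t^2/\Lambda .$$

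On $[0,p+1]$ the function $\chi$ is the piecewise linear interpolant of $s^2$ at the integers. It majorizes $s^2$ there and has Lipschitz constant $1/\epsilon$.

With $z=(s_1,q_1,\dots,s_j,q_j)$ and $u\in\mathbf R^j$, impose for each $i$ the conditions

$$0\le s_i\le p+1,\qquad q_i\ge\chi(s_i),\qquad u_i\in\bigcup_{a=1}^p[\Lambda a,\ \Lambda a+p+1],\tag{5.1}$$

$$q_i\le(u_i-\Lambda a)^2\quad\text{for } a=1,\dots,p.\tag{5.2}$$

Link them by

$$\sum_i s_i\ \ge\ \epsilon+\psi\Big(\sum_iu_i-\Lambda c\Big)\quad\text{for } c=j,\dots,jp.\tag{5.3}$$

This is a system of the form (2.2) with at most $j(4p+3)\le m$ inequalities.

A solution would have $u_i=\Lambda a_i+t_i$ with $0\le t_i\le p+1$. From $s_i^2\le q_i\le t_i^2$ we get $s_i\le t_i$. Taking $c=\sum a_i$ in (5.3) then gives $\epsilon\le2(\sum t_i)^2/\Lambda$, contrary to the choice of $\Lambda$. With $u_0=0$, the homogenization of (5.1) gives $u_i=s_i=0$ and $q_i\ge0$, and that of (5.2) gives $q_i\le0$. Hence assumption (a) of Proposition 2.3 holds.

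Let $A$ consist of the $p^{2j}$ points with $u_i=\Lambda a_i+b_i$, where $a_i,b_i\in\{1,\dots,p\}$. At such a point

$$\psi\Big(\sum u_i-\Lambda c\Big)\le\sum b_i\quad\text{for every } c.$$

For $c\ge\sum a_i$ this follows from $\psi(t)\le t$. For smaller $c$ the argument of $\psi$ is at least $\Lambda$, so its value is negative. Consequently the choice $(s_i,q_i)=(b_i,b_i^2)$ satisfies the system with $\epsilon$ deleted from (5.3).

Let $u,u'\in A$ have $|u_i-u_i'|\ge2$, and average their two choices of $z$. It remains to raise $s_i$ by at least $\epsilon$ while respecting the averaged forms of (5.1) and (5.2).

If $a_i\ne a_i'$, the averaged right sides in (5.2) are at least $(\Lambda-p)^2/2\ge(p+1)^2$. We may then take $(s_i,q_i)=(p+1,(p+1)^2)$, which raises $s_i$ by at least $1$.

If $a_i=a_i'$, then $|b_i-b_i'|\ge2$, and (3.4) applied to the epigraph of $\chi$ gives $q_i\ge\chi(s_i)+1$. We may then raise $s_i$ by $\epsilon$ and keep $q_i$.

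Thus (b) holds. The resulting problem has $3j+2\le n$ variables. Since $p\ge m/14j$, it has $\nu_0\ge2^{-j}p^{2j}\ge(m/20j)^{2j}$. ■

The second model in [11] is the penalty problem, and for its $l_1$ form the exponent can be found exactly. With the penalty weights absorbed in the functions, the problem is

$$(P')\qquad\text{minimize } f_0(x)+\sum_{i=1}^m\max\{0,f_i(x)\}\quad\text{over }\mathbf R^n,$$

where again $f_i(0)=0$ for $i\ge1$. By [11, Corollary 4.5], conditions (1.2) and (1.3) apply with no constraint qualification, provided one takes

$$Y=\Big\{y\in[0,1]^m\ \Big|\ \nabla f_0(0)+\sum y_i\nabla f_i(0)=0\Big\},$$

$$\Xi=\Big\{\xi\ \Big|\ \nabla f_0(0)\cdot\xi+\sum\max\{0,\nabla f_i(0)\cdot\xi\}\le0\Big\}.$$

Define $\nu$ and $\nu_0$ as before. We use the fact that $m$ polynomials of degree at most two in $d$ variables have at most $(100m/d)^d$ sign patterns when $m\ge d\ge2$ [9, Theorem 6.2.1].

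THEOREM 5.2. *Let $n\ge3$ and $m\ge n-1$. Among problems $(P')$ in $n$ variables that have at most $m$ penalty terms and satisfy (1.3), one has*

$$\Big(\frac m{2(n-1)}\Big)^{n-1}\ \le\ \max\nu_0\ \le\ \max\nu\ \le\ \Big(\frac{200\,m}{n-1}\Big)^{n-1}.$$

PROOF. Write $a_i=\nabla f_i(0)$, and let $I$ be the set of indices $i$ for which $y_i$ is not constant on $Y$. For $\xi\in\Xi$ and $y\in Y$, the nonnegative numbers $\max\{0,a_i\cdot\xi\}-y_i\,a_i\cdot\xi$ have sum at most zero, so they all vanish. When $i\in I$ we can choose $y$ with $0<y_i<1$. Therefore $a_i\in L^\perp$ for $i\in I$, where $L=\operatorname{span}\Xi$.

Fix a nonzero $\xi\in\Xi$. Linear programming duality supplies a $w\in L^\perp$ such that the maximizers of $H_y(\xi)$ over $Y$ are determined by the signs of the numbers

$$a_i\cdot w+\xi\cdot\nabla^2f_i(0)\xi,\qquad i\in I.\tag{5.4}$$

Namely, they are the $y\in Y$ having $y_i=1$ where the sign is positive and $y_i=0$ where it is negative. One multiplier for each sign pattern is therefore enough.

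After scaling $\xi$, we can suppose that one of its coordinates in a fixed basis of $L$ equals $1$. Then $(w,\xi)$ lies in one of at most $n$ affine spaces of dimension $n-1$. Hence $\nu\le n(100m/(n-1))^{n-1}$, which gives the upper bound.

For the lower bound put $j=n-1$ and $p=\lfloor m/j\rfloor$. In the variables $(u_0,u)\in\mathbf R\times\mathbf R^j$ take

$$f_0=\tfrac12u_0^2+\sum_{k=1}^j(u_0u_k-u_k^2).$$

As the penalized functions take, for each $k$,

$$2u_0(u_k-au_0)\ \text{ for } a=1,\dots,p-1,\qquad\text{and}\qquad 2u_k(u_k-pu_0).$$

All gradients vanish at $0$. So $Y$ is a cube, $\Xi=\mathbf R^n$, and the objective equals $\frac12\max_{y\in Y}H_y$. At $u_0=0$ it is $|u|^2$. At $u_0=1$ it is $\frac12+\sum_k\varphi(u_k)$, where

$$\varphi(t)=\begin{cases}t(t+1-2p)&\text{if } t<0,\\ \chi(t)-t^2&\text{if } 0\le t\le p,\\ (t-p)(t+p-1)&\text{if } t>p,\end{cases}$$

and $\chi$ is again the interpolant of $t^2$ at the integers. Since $\varphi\ge0$, condition (1.3) holds.

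Let $u,u'\in\{0,\dots,p\}^j$ differ by at least $2$ in some coordinate. The functions $2u_k(u_k-p)$ are nonpositive at both points, and the other penalized functions are affine when $u_0=1$. For every $y\in Y$ we therefore get from (3.4) that

$$\tfrac14\big[H_y(1,u)+H_y(1,u')\big]\le\tfrac12+\sum_k\Big[\chi\Big(\frac{u_k+u_k'}2\Big)-\frac{u_k^2+u_k'^2}2\Big]\le-\tfrac12 .$$

As in Proposition 2.3, it follows that $\nu_0\ge((p+1)/2)^j\ge(m/2j)^j$. ■

For $(P)$ the exponent is thus settled in terms of the two ranks, and for $(P')$ in terms of the number of variables. We have not settled it for $(P)$ in terms of the number of variables alone. When the critical cone is a subspace, Theorem 5.1 places it between $2\lfloor(n-2)/3\rfloor$ and $n-\sqrt{2n}+2$. The upper estimate treats the $k(k+1)/2$ quadratic monomials on that subspace as independent coordinates. By Theorem 3.2, any improvement must use more about them than the dimension of their span.
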